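# Exact geometric conditions for shrinking and minimum-norm hybrid projection methods for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a smooth, strictly convex and reflexive Banach space, and consider solvable monotone equilibrium problems in $E$ under the usual Blum–Oettli conditions. We prove that the shrinking projection method converges strongly to a solution, for all such problems and all starting points, if and only if $E$ is locally uniformly convex. Weak convergence characterizes weak local uniform convexity in the same way. For the starting point $0$, the exact condition for strong convergence is the Kadec–Klee property for the shrinking method, and local uniform convexity for the hybrid method that keeps only two half-spaces. From other starting points the latter method can fail even in a uniformly smooth and strictly convex space with the Kadec–Klee property. All counterexamples are Lipschitz convex minimization problems.

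*MSC:* 47J25, 47H09, 46B20

*Keywords:* Equilibrium problem; Generalized projection; Hybrid projection method; Local uniform convexity; Kadec–Klee property

## 1. Introduction and preliminaries

Throughout, $E$ is a real, smooth, strictly convex and reflexive Banach space. Its duality mapping $J$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is then a bijection of $E$ onto $E^*$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and sometimes $\ell(x)$ for $\langle x,\ell\rangle$.

In the following definitions $p,v_n,v_n'$ are arbitrary unit vectors.

- $E$ is *locally uniformly convex* (LUR) [14] if $\|p+v_n\|\to2$ implies $v_n\to p$.
- $E$ is *weakly locally uniformly convex* (WLUR) if $\|p+v_n\|\to2$ implies $v_n\rightharpoonup p$.
- $E$ is *weakly uniformly convex* if $\|v_n+v_n'\|\to2$ implies $v_n-v_n'\rightharpoonup0$.
- $E$ has the *Kadec–Klee property* if $v_n\rightharpoonup p$ implies $v_n\to p$.

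Thus $E$ is LUR exactly when it is WLUR and has the Kadec–Klee property.

Following Alber [1], put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. This functional vanishes only for $x=y$, dominates $(\|x\|-\|y\|)^2$, and satisfies
$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle z-y,Jy-Jx\rangle. \tag{1.1}$$
For a nonempty closed convex set $C$, the generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$. A mapping $T:C\to C$ is *closed* if its graph is norm closed. It is *quasi-$\phi$-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\phi(w,Tx)\le\phi(w,x)$ for $w\in F(T)$ and $x\in C$.

The equilibrium problem for $f:C\times C\to\mathbb R$ asks for a point of
$$EP(f)=\{z\in C: f(z,y)\ge0\ \ \forall y\in C\}.$$
We use the standard conditions [5], for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;

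(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$ and $x\in E$, the resolvent $S_rx$ is the unique $u\in C$ such that
$$rf(u,y)+\langle y-u,Ju-Jx\rangle\ge0,\quad\forall y\in C. \tag{1.2}$$

We call $(C,f,\{r_n\})$ *admissible data* if (A1)–(A4) hold, $EP(f)\ne\emptyset$ and $\inf r_n>0$. They are *minimization data* if, in addition, $r_n=1$ and $f(x,y)=G(y)-G(x)$ for a Lipschitz convex function $G$ on $E$. In that case $EP(f)$ is the set of minimizers of $G$ on $C$.

We study two methods. Both take $x_0\in E$ and $x_1=\Pi_Cx_0$. The *hybrid method* goes back to Haugazeau [9] and to Solodov and Svaiter [18]:
$$\begin{cases}u_n=S_{r_n}x_n,\\ H_n=\{z\in C:\phi(z,u_n)\le\phi(z,x_n)\},\\ W_n=\{z\in C:\langle z-x_n,Jx_0-Jx_n\rangle\le0\},\\ x_{n+1}=\Pi_{H_n\cap W_n}x_0.\end{cases}\tag{H}$$
Methods of this type were carried to Banach spaces in [3,12,15], under uniform convexity or a Bregman analogue of it. For the equilibrium problem alone, the theorem of Takahashi and Zembayashi [20] reads as follows.

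**Theorem TZ.** *If $E$ is uniformly convex and uniformly smooth, the data are admissible and $x_0\in C$, then* (H) *converges strongly to $\Pi_{EP(f)}x_0$.*

The *shrinking method*, which originates in [19], retains all earlier half-spaces. Given $T_1,\dots,T_N:C\to C$, $T_0=I$, and weights $\alpha_{n,i}\ge0$ with $\sum_{i=0}^N\alpha_{n,i}=1$, it puts $C_1=C$ and
$$\begin{cases}y_n=J^{-1}\big(\sum_{i=0}^N\alpha_{n,i}JT_ix_n\big),\qquad u_n=S_{r_n}y_n,\\ C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0.\end{cases}\tag{S}$$
We write $(\mathrm S_0)$ for the case $y_n=x_n$, in which no mappings occur. Qin, Cho and Kang [16] obtained convergence without uniform convexity.

**Theorem QCK.** *Let $E$ be uniformly smooth and strictly convex with the Kadec–Klee property, and let the data be admissible. Suppose that the $T_i$ are closed and quasi-$\phi$-nonexpansive, that $\mathcal F=EP(f)\cap\bigcap_iF(T_i)\neq\emptyset$, and that the weights are positive with $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ for $i\ge1$. Then* (S) *converges strongly to $\Pi_{\mathcal F}x_0$.*

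For a shrinking method for relatively nonexpansive mappings, Kimura and Takahashi [13] needed only a Fréchet differentiable norm together with the Kadec–Klee property.

Theorem QCK was offered in response to [16, Question 1.3], which asks whether the hypotheses on the space can be relaxed for the equilibrium problem. The results just described give sufficient conditions only. We consider the definitive form of the question.

**Question 1.1.** In exactly which spaces do these methods solve every equilibrium problem?

The table summarizes our results. Each row concerns convergence to a solution for all admissible data, under the standing assumptions on $E$.

| Method | Starting point | Convergence | Condition on $E$ |
|---|---|---|---|
| $(\mathrm S_0)$ | every $x_0$ | strong | if and only if LUR |
| $(\mathrm S_0)$ | every $x_0$ | weak | if and only if WLUR |
| $(\mathrm S_0)$ | $x_0=0$ | strong | if and only if Kadec–Klee |
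| (H) | $x_0=0$ | strong | if and only if LUR |
| (H) | every $x_0$ | strong or weak | can fail in the spaces of Theorem QCK |

Sufficiency for the shrinking method is the easy part, and uses the limit-set argument of [11,13]. The main contributions are the following three.

First, we prove the converses, in every space that lacks the relevant property. The link between the Kadec–Klee property and nearest points of arbitrary convex sets is classical [7,11]. Here the sets cannot be prescribed, since the algorithm must generate them from the resolvent of one fixed problem.

Second, we show that (H) finds the minimum-norm solution with no uniform hypothesis on the space. It therefore applies in every reflexive space after renorming.

Third, we show that Theorem TZ is false in the spaces of Theorem QCK. The passage from (H) to (S) in [16] is thus essential.

We need several lemmas.

**Lemma 1.2** ([1]). *A point $y\in C$ equals $\Pi_Cx$ if and only if $\langle z-y,Jx-Jy\rangle\le0$ for all $z\in C$. In that case $\phi(z,y)+\phi(y,x)\le\phi(z,x)$ for $z\in C$.*

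**Lemma 1.3** ([5,20]; see [16, Lemmas 1.6 and 1.7]). *Under* (A1)–(A4), *$S_r$ is well defined, $F(S_r)=EP(f)$ is closed and convex, and*
$$\phi(w,S_rx)+\phi(S_rx,x)\le\phi(w,x),\quad w\in EP(f),\ x\in E.$$
*The fixed point set of a quasi-$\phi$-nonexpansive mapping is also closed and convex.*

The next lemma is standard (compare [5]).

**Lemma 1.4.** *Assume* (A1)–(A4). *If $u_n\in C$ and $\limsup_nf(y,u_n)\le0$ for each $y\in C$, then every weak cluster point of $\{u_n\}$ lies in $EP(f)$. If $C$ is bounded, then $EP(f)\neq\emptyset$.*

**Proof.** By (A4), a weak cluster point $u$ satisfies $f(y,u)\le0$ for all $y\in C$. For $y_t=u+t(y-u)$ with $0<t<1$, we get $0=f(y_t,y_t)\le tf(y_t,y)$. Hence $f(u,y)\ge0$ by (A3). If $C$ is bounded, then (1.2) and (A2) show that $u_n=S_n0$ satisfies the hypothesis. □

**Lemma 1.5.**

(a) *If $\|z_n\|\to\|p\|$ and $\langle z_n,Jp\rangle\to\|p\|^2$, then $z_n\rightharpoonup p$.*

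(b) *If $\phi(p,z_n)\to0$, then $\|z_n\|\to\|p\|$, $Jz_n\rightharpoonup Jp$, and $\phi(y,z_n)\to\phi(y,p)$ for every $y$. Moreover $z_n\rightharpoonup p$ if $E$ is WLUR, and $z_n\to p$ if $E$ is LUR.*

(c) *If $E$ is not LUR, there are unit vectors $p,z_k$ with $\langle p,Jz_k\rangle\to1$ and $\inf_k\|z_k-p\|>0$. If the Kadec–Klee property fails, we can arrange $z_k\rightharpoonup p$. If $E$ is not WLUR, we can instead arrange $z_k\rightharpoonup v_0\ne p$.*

**Proof.** (a) A weak cluster point $z$ has $\|z\|\le\|p\|$ and $\langle z,Jp\rangle=\|p\|^2$. Strict convexity gives $z=p$.

(b) We have $\|z_n\|\to\|p\|$ and $\langle p,Jz_n\rangle\to\|p\|^2$. Apply (a) in $E^*$ to obtain the first assertions. Also $\langle p+z_n,Jz_n\rangle\to2\|p\|^2$, so $\|p+z_n\|\to2\|p\|$. This gives the rest.

(c) If $p,v_k$ are unit vectors with $\|p+v_k\|\to2$, put $z_k=(p+v_k)/\|p+v_k\|$. Then $\langle p+v_k,Jz_k\rangle\to2$, whence $\langle p,Jz_k\rangle\to1$. Apply this to a sequence witnessing the failure of the property in question, and pass to a subsequence. Note that $v_k\rightharpoonup p$ implies $\|p+v_k\|\to2$. □

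Given points $x_0,x_n,u_n$, we use throughout the notation $\psi(z)=\phi(z,x_0)$ and
$$\begin{aligned}h_n(z)&=\phi(z,u_n)-\phi(z,x_n)=\|u_n\|^2-\|x_n\|^2-2\langle z,Ju_n-Jx_n\rangle,\\ w_n(z)&=2\langle z-x_n,Jx_0-Jx_n\rangle=\phi(z,x_n)+\psi(x_n)-\psi(z).\end{aligned}\tag{1.3}$$
The functions $h_n,w_n$ are affine, and $H_n,W_n$ are the subsets of $C$ on which they are nonpositive. The following lemma recognizes a constructed sequence as an orbit.

**Lemma 1.6.** *Let $C=E$ and let $\{x_n\},\{u_n\}$ be bounded.*

(a) *Let $\gamma_n\ge0$ and $A_n(z)=\gamma_n+\langle z-u_n,Jx_n-Ju_n\rangle$. Suppose that $A_n(u_m)\le\gamma_m$ for all $m,n\ge1$, and that $A_n(\bar z)\le0$ for some $\bar z$ and all $n$. Then $G=\max\{0,\sup_nA_n\}$ defines minimization data with $\min G=0$ and $u_n=S_1x_n$.*

(b) *Suppose that $x_{n+1}\in H_n\cap W_n$ and*
$$Jx_{n+1}-Jx_0=a(Jx_n-Jx_0)+b(Ju_n-Jx_n),$$
*where $a,b\ge0$ and $aw_n(x_{n+1})=bh_n(x_{n+1})=0$. Then $x_{n+1}=\Pi_{H_n\cap W_n}x_0$.*

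**Proof.** In (a), $G$ is convex and Lipschitz, $G(\bar z)=0$, and $G(u_n)=A_n(u_n)$. Thus $Jx_n-Ju_n\in\partial G(u_n)$, which is (1.2). In (b), $w_{n+1}=aw_n+bh_n\le0$ on $H_n\cap W_n$, and Lemma 1.2 applies. □

The last lemma is needed only for Theorem 2.8. It is a variant of the slowly turning orbits of Baillon [2], Güler [8] and Hundal [10]; see also [4]. We give a proof because we need compact supports and strict inequalities.

**Lemma 1.7.** *There are $0=t_0<t_1<\cdots\to\infty$, vectors $y_n\in L^2(0,\infty)$ and numbers $\gamma_n\in(0,\frac12)$ with the following properties, where $\Delta_n=y_{n+1}-y_n$ and $b_n=y_n+2\Delta_n$.*

(a) *$y_n$ is supported in $[t_n,t_n+1]$, the norms $\|y_n\|$ decrease strictly from $65/8$ to $8$, and $\sum\|\Delta_n\|^2\le10^{-4}$.*

(b) *Put $Q(m,n)=\gamma_m-\gamma_n+2\langle b_m-b_n,\Delta_n\rangle$. For each $n$,*
$$\inf_{m>n}Q(m,n)>0,\qquad\inf_{m>n}Q(n,m)>0,\qquad\gamma_n+2\langle b_n,\Delta_n\rangle<0.$$

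**Proof.** Take a smooth function $\chi\ge0$ on $\mathbb R$ of $L^2$-norm one, supported in $[0,1]$, symmetric about $\frac12$ and nonincreasing on $[\frac12,1]$. Put $e(t)=\chi(\cdot-t)$ and $R(s)=\langle e(0),e(s)\rangle$. Writing $\chi$ as an integral of indicators of concentric intervals shows that $R$ is nonincreasing on $[0,\infty)$. Also $0\le R(s)<1$ for $s>0$.

Set
$$y(t)=\rho(t)e(t),\qquad\rho(t)=8+\frac1{8(1+t)}.$$
For $s>t\ge0$ we have $\langle e(s),e'(t)\rangle=-R'(s-t)\ge0$. Therefore
$$\langle y(s)-y(t),y'(t)\rangle\ge|\rho'(t)|\big(\rho(t)-\rho(s)R(s-t)\big)\ge\frac{1-R(s-t)}{(1+t)^2}. \tag{1.4}$$
The functions $y,y',y''$ are bounded. Since $e\perp e'$, the norm of $y'$ is bounded away from zero. Hence there are $\varrho,c>0$ with $\langle y'(s),y'(t)\rangle\ge2c$ whenever $|s-t|\le\varrho$.

Let $M$ be large. All implied constants below are independent of $M$ and of the indices. Define
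$$\delta_0=M^{-2},\quad\Lambda_n=M(1+t_n)^2,\quad t_{n+1}=t_n+\delta_n,\quad\delta_{n+1}=\delta_n(1-\Lambda_n\delta_n),\quad y_n=y(t_n).$$
Since $(1+\delta)^2(1-2\delta)\le1$, induction gives $0<\Lambda_n\delta_n\le1/M$. If $\{t_n\}$ were bounded, then $1/\delta_{n+1}-1/\delta_n$ would be bounded, and so $\sum\delta_n=\infty$, a contradiction. Thus $t_n\to\infty$. The recursion also gives
$$\sum_{i\ge n}\delta_i^2\le\delta_n/\Lambda_n,\qquad\delta_m\le\delta_i\,e^{-M(t_m-t_i)}\quad(m\ge i). \tag{1.5}$$
Assertion (a) follows for large $M$.

Write $\Delta_j=\delta_jv_j$. Then $v_j=y'(t_j)+O(\delta_j)$, $v_j-v_{j+1}=O(\delta_j)$, and
$$B_i:=b_{i+1}-b_i=2\Delta_{i+1}-\Delta_i=\delta_i\big(y'(t_i)+O(1/M)\big).$$
If $|t_i-t_j|\le\varrho$, it follows that $\langle B_i,v_j\rangle\ge c\delta_i$, and
$$\langle B_i,\Delta_j-\Delta_{j+1}\rangle=\Lambda_j\delta_j^2\langle B_i,v_j\rangle+\delta_{j+1}\langle B_i,v_j-v_{j+1}\rangle\ge\delta_i\delta_j^2\,(cM-O(1))>0. \tag{1.6}$$

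Put $c_i=\langle B_i,\Delta_i+\Delta_{i+1}\rangle$ and $\gamma_n=\sum_{i\ge n}c_i$. Then $c\delta_i^2\le c_i=O(\delta_i^2)$, so $0<\gamma_n=O(\delta_n/\Lambda_n)$. In particular $\gamma_n<\frac12$. For $m>n$,
$$Q(n,m)=\sum_{i=n}^{m-1}\big(c_i-2\langle B_i,\Delta_m\rangle\big),\qquad Q(m,n)=\sum_{i=n}^{m-1}\big(2\langle B_i,\Delta_n\rangle-c_i\big).$$
Each term of the first sum is positive, by (1.6) if $t_m-t_i\le\varrho$ and by (1.5) otherwise. Moreover $Q(n,m)\to\gamma_n$ as $m\to\infty$.

For the finitely many $m$ with $t_m-t_n\le\varrho$, each term of the second sum is positive by (1.6). For all other $m$, (1.4) and $\delta_n\le1/\Lambda_n$ give
$$Q(m,n)\ge\frac{\delta_n}{(1+t_n)^2}\big(2(1-R(\varrho))-O(1/M)\big)>0.$$
This proves the first two inequalities in (b). The third follows by letting $m\to\infty$ in the first, since $b_m\rightharpoonup0$ and $\gamma_m\to0$. □

## 2. Main results

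**Theorem 2.1.** *Let the data be admissible.*

(a) *Let $E$ be LUR. Suppose that the $T_i$ are closed and quasi-$\phi$-nonexpansive, that $\mathcal F=EP(f)\cap\bigcap_iF(T_i)\ne\emptyset$, and that $\limsup_n\alpha_{n,i}>0$ for $1\le i\le N$. Then* (S) *converges strongly to $\Pi_{\mathcal F}x_0$.*

(b) *If $E$ is WLUR or $x_0=0$, then $(\mathrm S_0)$ converges weakly to $\Pi_{EP(f)}x_0$. The convergence is strong if, in addition, $E$ has the Kadec–Klee property.*

**Proof.** In (b), put $N=0$ and $\mathcal F=EP(f)$. For every $z\in E$,
$$\sum_i\alpha_{n,i}\phi(z,T_ix_n)=\phi(z,y_n)+\Gamma_n,\qquad\Gamma_n:=\sum_i\alpha_{n,i}\|T_ix_n\|^2-\|y_n\|^2\ge0. \tag{2.1}$$
For $w\in\mathcal F$, Lemma 1.3 therefore gives
$$\phi(w,u_n)+\phi(u_n,y_n)+\Gamma_n\le\phi(w,x_n). \tag{2.2}$$
Thus the closed convex sets $C_n$ contain $\mathcal F$, and the method is well defined.

Put $C_\infty=\bigcap_nC_n$ and $p=\Pi_{C_\infty}x_0$. We have $\psi(x_n)\le\psi(p)$, and every weak cluster point of $\{x_n\}$ lies in $C_\infty$. Hence $x_n\rightharpoonup p$ and $\psi(x_n)\to\psi(p)$. Since $p\in C_{n+1}$,
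$$\phi(p,u_n)\le\phi(p,x_n)\le\psi(p)-\psi(x_n)\to0.$$
In particular $\|x_n\|\to\|p\|$. By Lemma 1.5(b) and (2.2), $\phi(u_n,y_n)\to0$ and $\Gamma_n\to0$.

In case (a), $x_n\to p$ and $u_n\to p$, so $\phi(p,y_n)\to0$. In case (b) the same limit holds because $y_n=x_n$. For $y\in C$, (A2) and (1.2) now give
$$r_nf(y,u_n)\le\langle y-u_n,Ju_n-Jy_n\rangle\le\langle y,Ju_n-Jy_n\rangle+\|u_n\|(\|y_n\|-\|u_n\|)\to0.$$
By Lemma 1.4, every weak cluster point $u$ of $\{u_n\}$ belongs to $EP(f)$.

If $E$ is WLUR, then $u=p$. If $N=0$ and $x_0=0$, then $u\in C_\infty$ and $\|u\|\le\|p\|$, so again $u=p$.

Finally, in case (a), (2.1) with $z=p$ shows that $\alpha_{n,i}\phi(p,T_ix_n)\to0$. Hence $T_ix_n\to p$ along a subsequence, and closedness gives $T_ip=p$. In all cases $p\in\mathcal F\subset C_\infty$, so $p=\Pi_{\mathcal F}x_0$. □

For (H) the sets are not nested, so this argument is unavailable. We use instead a solution of the problem restricted to a sublevel set of $\psi$.

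**Theorem 2.2.** *Let $E$ be LUR and let the data be admissible. If $x_0=0$, or if $E$ is also weakly uniformly convex, then* (H) *converges strongly to $q=\Pi_{EP(f)}x_0$.*

**Proof.** By (1.1), (1.2) and (A2),
$$h_n(z)\le-2r_nf(z,u_n)-\phi(u_n,x_n),\quad z\in C. \tag{2.3}$$
Since $W_1=C$, induction and Lemma 1.2 give $EP(f)\subset H_n\cap W_n$. Thus the method is well defined and $\psi(x_n)\le\psi(q)$. From $x_{n+1}\in H_n\cap W_n$ we get
$$\phi(x_{n+1},u_n)\le\phi(x_{n+1},x_n)\le\psi(x_{n+1})-\psi(x_n).$$
Hence $\psi(x_n)$ increases to some $d\le\psi(q)$, both sequences are bounded, and
$$\phi(x_{n+1},u_n)\to0. \tag{2.4}$$

If $d=\psi(q)$, then $w_n(q)\le0$ gives $\phi(q,x_n)\to0$, and we are done. Suppose that $d<\psi(q)$. Then no $x_n$ is a solution. So $u_n\neq x_n$, and $h_n(q)<0$ by (2.3).

First, we show that $\psi(u_n)\to d$. By (2.4), $\|u_n\|-\|x_{n+1}\|\to0$, which suffices when $x_0=0$. Along any subsequence on which these norms tend to a number $t$, (2.4) gives $\|u_n+x_{n+1}\|\to2t$. Weak uniform convexity therefore yields $u_n-x_{n+1}\rightharpoonup0$, which settles the other case.

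Next, fix $0<\delta<\psi(q)-d$. We find $Z\in C$, $c>0$ and $n_0\ge2$ such that
$$\psi(Z)\le d+\delta,\qquad h_n(Z)\le-c\quad(n\ge n_0). \tag{2.5}$$
The set $B=\{z\in C:\psi(z)\le d+\delta\}$ is nonempty, bounded, closed and convex. Lemma 1.4 gives $Z\in B$ with $f(Z,\cdot)\ge0$ on $B$. Since $\psi(Z)<\psi(q)$, we have $Z\notin EP(f)$, so $f(Z,y)<0$ for some $y\in C$.

For a fixed small $\theta\in(0,1)$ and all large $n$, the point $(1-\theta)u_n+\theta y$ lies in $B$. By (A4),
$$f(Z,u_n)\ge-\frac{\theta}{1-\theta}f(Z,y)>0.$$
Now (2.3) and $\inf r_n>0$ give (2.5).

Next, we show that there are $a_n\ge0$ and $b_n>0$ such that
$$w_{n+1}\le a_nw_n+b_nh_n\ \text{ on }C,\qquad w_{n+1}(q)<0. \tag{2.6}$$
The point $x_{n+1}$ minimizes $\psi$ on $C$ subject to $w_n\le0$ and $h_n\le0$. For $n=1$ we omit the first constraint, which is redundant, and put $a_1=0$. Inductively, $q$ satisfies the constraints strictly, so Lagrange multipliers $a_n,b_n\ge0$ exist. The optimality condition together with complementary slackness is the first inequality in (2.6).

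If $b_n=0$, then $x_{n+1}=\Pi_{W_n}x_0=x_n$. This is impossible because $h_n(x_n)=\phi(x_n,u_n)>0$. So $b_n>0$, and $w_{n+1}(q)<0$ follows.

Put $\omega(z)=\limsup_n\phi(z,x_n)$. We claim that $\inf\omega\le\delta$.

*Case 1: $w_n(Z)\le0$ for some $n\ge n_0$.* By (2.5) and (2.6), the same holds for all later $n$. Then (1.3) gives $\omega(Z)\le\psi(Z)-d\le\delta$.

*Case 2: $w_n(Z)>0$ for all $n\ge n_0$.* Then $a_n>0$ for $n\ge n_0$. Put $P_n=\prod_{i=n_0}^{n-1}a_i$ and $\beta_n=b_n/P_{n+1}$, so that
$$\frac{w_{n+1}}{P_{n+1}}\le\frac{w_n}{P_n}+\beta_nh_n\quad\text{on }C.$$
Summing at $Z$ gives $c\sum\beta_n\le w_{n_0}(Z)$. Summing at $q$ gives $-\psi(q)\le w_n(q)\le P_nw_{n_0}(q)$. Since $w_{n_0}(q)<0$, the $P_n$ are bounded.

Finally we sum at $x_m$, where $w_m(x_m)=0$. The numbers $h_i(x_m)$ are uniformly bounded, so for some constant $L$,
$$\phi(x_m,x_n)\le w_n(x_m)\le L\sum_{i\ge m}\beta_i\qquad(n>m\ge n_0).$$
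Hence $\omega(x_m)\to0$, and the claim is proved.

As $\delta$ was arbitrary, $\inf\omega=0$. The function $\omega$ is convex, continuous and coercive, so it vanishes at some $z\in E$. By Lemma 1.5(b), $x_n\to z$. Then (2.4) gives $\phi(z,u_n)\to0$. Applying Lemma 1.5(b) to both sequences, we obtain $h_n(Z)\to0$. This contradicts (2.5). □

We turn to the converses. In the first one the objective is linear, and every $u_n$ is already a solution.

**Theorem 2.3.** *Suppose that $E$ is not WLUR. Then there are $x_0\in E$ and minimization data, with $C$ bounded and $G$ linear, such that no weak cluster point of the sequence $\{x_n\}$ generated by $(\mathrm S_0)$ belongs to $EP(f)$.*

**Proof.** Take $p$ and $z_k\rightharpoonup v_0\neq p$ from Lemma 1.5(c). Put $j=Jp$ and $\sigma_0=j(v_0)$. Strict convexity gives $\sigma_0<1$. Fix $\sigma\in(\sigma_0,1)$. The functionals $d_k=Jz_k-\langle p,Jz_k\rangle j$ satisfy
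$$d_k(p)=0,\qquad d_k\rightharpoonup0,\qquad\|j+d_k\|\to1,\qquad d_k(z_k)\to1-\sigma_0.$$
Choose a unit functional $a$ with $a(p)=0$ and $a(v_0)\ge0$.

For $\tau\in[0,1]$, put $\ell=d_k+\tau a$ and
$$m(\lambda)=\min\{\tfrac12\|z\|^2-\ell(z):j(z)=\lambda\}.$$
Let $z(\lambda)$ be the minimizer. We suppress the dependence on $(\tau,k)$. The function $m$ is convex, and
$$Jz(\lambda)=\ell+s(\lambda)j$$
for a number $s(\lambda)\in\partial m(\lambda)$. Comparison with $\lambda p$ gives $m(\lambda)\le\lambda^2/2$. Consequently $z(\lambda)$ is bounded in $(\tau,k)$, and $\ell(z(\lambda))\ge0$ because $\|z(\lambda)\|\ge|\lambda|$.

*Step 1: limits as $\tau\to0$ and $k\to\infty$ jointly.* Since $\|j+\ell\|\to1$,
$$m(\lambda)\ge\tfrac12\|z(\lambda)\|^2-\|z(\lambda)\|+\lambda-o(1)\ge m_*(\lambda)-o(1),$$
where $m_*(\lambda)=\lambda-\frac12+\frac12(\lambda-1)_+^2$. In the other direction, $m\le m_*$ on $[1,\infty)$, and
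$$m(j(z_k))\le\tfrac12-d_k(z_k)-\tau a(z_k). \tag{2.7}$$
The right side tends to $m_*(\sigma_0)$. By convexity, $m\to m_*$ on $(\sigma_0,\infty)$. As $m_*$ is differentiable, $s(\lambda)\to\max\{1,\lambda\}$ there. From $\frac12\|z(\lambda)\|^2=\lambda s(\lambda)-m(\lambda)$ we also get $\|z(\lambda)\|\to\max\{1,\lambda\}$.

Let $\lambda>1$. Lemma 1.5(a) gives $z(\lambda)\rightharpoonup\lambda p$. Moreover, eventually
$$\{z\in E:\phi(z,z(\sigma))\le\phi(z,z(\lambda))\}=\{j\le\lambda^+\},\qquad\lambda^+=\frac{\|z(\lambda)\|^2-\|z(\sigma)\|^2}{2(s(\lambda)-s(\sigma))}\to\frac{\lambda+1}2. \tag{2.8}$$

*Step 2: two finer estimates.* Let $\lambda>1$ and $\beta=\|z(\lambda)\|-\lambda\ge0$. The inequality $m(\lambda)\le\lambda^2/2$ and the limit $\|j+d_k\|\to1$ give
$$\lambda\beta\le\ell(z(\lambda))\le\beta+\tau a(z(\lambda))+o(1)\qquad(k\to\infty).$$
Thus $(1-1/\lambda)\,\ell(z(\lambda))\le\tau a(z(\lambda))+o(1)$. Since $a(z(\lambda))\to0$ in the joint limit,
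$$\lim_{\tau\downarrow0}\ \limsup_{k\to\infty}\ \tau^{-1}\ell(z(\lambda))=0. \tag{2.9}$$

Next we show that, for each fixed $\tau>0$,
$$\liminf_{k\to\infty}a(z(\lambda))>0\qquad\text{if }\lambda\ge1\text{ or }\lambda=\sigma. \tag{2.10}$$
Step 1 with $\tau=0$ gives $m(\lambda)+\tau a(z(\lambda))\ge m_*(\lambda)-o(1)$. So it suffices to prove $\limsup_km(\lambda)<m_*(\lambda)$.

Choose $e\in E$ with $j(e)=0$ and $a(e)=1$. For $\lambda\ge1$, smoothness gives
$$\tfrac12\|\lambda p+te\|^2-\tau t<\lambda^2/2$$
for some small $t>0$. As $d_k(\lambda p+te)\to0$, this proves the assertion for $\lambda\ge1$. For $\lambda=\sigma$, use the convexity of $m$ between $j(z_k)$ and $1$, the case $\lambda=1$, (2.7), and $a(v_0)\ge0$.

Fix a positive sequence $\tau_i\to0$. After a diagonal selection in $k$, and then a selection in $i$, we may assume that $z(\sigma)\rightharpoonup v_i$ as $k\to\infty$ for $\tau=\tau_i$, and that $v_i\rightharpoonup v$. By (2.10), $a(v)\ge0$.

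*Step 3: construction of the orbit.* Start with $\lambda_1=2$. At stage $n$, with $\lambda_n\in(1,2]$ known, put
$$\theta_n=(\lambda_n-1)/3,\qquad c_n=\min\{1,\ a(x_m),\ a(u_m):1\le m<n\}>0.$$
Take $\tau=\tau_i$ with $i$ large, and then take $k$ large. For this choice set
$$\ell_n=\ell,\quad x_n=z(\lambda_n),\quad u_n=z(\sigma),\quad s_n=s(\lambda_n),\quad s_n'=s(\sigma),\quad\lambda_{n+1}=\lambda_n^+,\quad\kappa_n=\tau c_n/4.$$
We can arrange the following.

(i) $1<\lambda_{n+1}<\lambda_n-\theta_n$ and $0<s_n'<s_n<3$, by Step 1.

(ii) $a(x_n)>0$, $a(u_n)>0$ and $\ell_n(x_n)<\kappa_n\theta_n/2$, by (2.10) and (2.9).

(iii) $\ell_n(x_m)>2\kappa_n$ and $\ell_n(u_m)>2\kappa_n$ for $1\le m<n$, and $\ell_n(v)>-\kappa_n\theta_n/2$. This holds because $d_k\rightharpoonup0$.

(iv) $\ell_m(x_n)$ and $\ell_m(u_n)$ exceed $-\kappa_m\theta_m/2$ for $1\le m<n$. Indeed, in the iterated limit these numbers tend to $\ell_m(\lambda_np)=0$ and to $\ell_m(v)$, and (iii) holds at stage $m$.

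By (i), $\lambda_n\downarrow1$. Let $C$ be the closed convex hull of $\{x_n,u_n:n\ge1\}$, which is bounded. Consider
$$L_n(z)=\ell_n(z-x_n)+\kappa_n(\lambda_n-j(z)).$$
It vanishes at $x_n$. At $x_m,u_m$ with $m<n$, it is at least $2\kappa_n-\kappa_n\theta_n/2-\kappa_n>0$. At $u_n$, and at $x_m,u_m$ with $m>n$, it is at least $-\kappa_n\theta_n/2-\kappa_n\theta_n/2+\kappa_n\theta_n=0$. Hence $L_n\ge0$ on $C$.

Take $x_0=4p$ and $G=3j$. Then $EP(f)=C\cap\{j=\sigma\}\neq\emptyset$. For $z\in C$ with $j(z)\le\lambda_n$,
$$\langle z-x_n,Jx_n-Jx_0\rangle=L_n(z)+(4-s_n-\kappa_n)(\lambda_n-j(z))\ge0.$$
Thus $x_n=\Pi_{C\cap\{j\le\lambda_n\}}x_0$. In particular $x_1=\Pi_Cx_0$. For every $z\in C$,
$$f(u_n,z)+\langle z-u_n,Ju_n-Jx_n\rangle=(3-s_n+s_n')(j(z)-\sigma)\ge0,$$
so $u_n=S_1x_n$.

By (2.8) and induction, $(\mathrm S_0)$ produces the sets $C_n=C\cap\{j\le\lambda_n\}$ and the points $x_n$. Since $j(x_n)\to1>\sigma$, no weak cluster point is a solution. □

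**Theorem 2.4.** *Let $C=E$ and $x_0=0$. If $E$ is not LUR, there are minimization data for which* (H) *does not converge strongly. If $E$ lacks the Kadec–Klee property, the same is true of $(\mathrm S_0)$.*

**Proof.** Take $p,z_k$ from Lemma 1.5(c), with $z_k\rightharpoonup p$ in the second case. Put $j=Jp$ and $\varepsilon_k=1-\langle p,Jz_k\rangle>0$. Let $v_k$ be the unit vector for which $Jv_k$ is a positive multiple of $Jz_k+\sqrt{\varepsilon_k}\,j$. Then $Jv_k-Jz_k\to0$, and both functionals tend weakly to $j$.

Suppose that $Ju=AJz_k+Bj$ with $A,B>0$, and put $\hat u=u/\|u\|$. Since $\|u\|\ge\langle p,Ju\rangle$,
$$A(1-\langle\hat u,Jz_k\rangle)+B(1-j(\hat u))=A+B-\|u\|\le A\varepsilon_k. \tag{2.11}$$
Both terms on the left are nonnegative. In particular $j(v_k)\to1$, so $v_k\rightharpoonup p$.

We imitate the orbit of the method for the function $\frac12(1-t)^2$ on the real line. Put
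$$s_n=1-(3/4)^{n-1},\qquad\bar c_n=\tfrac12(3/4)^{n-1},\qquad\gamma_n=\tfrac12\bar c_n^{\,2},\qquad\bar A_n(t)=\bar c_n(1-t)-\gamma_n.$$
Then $\bar c_n=2(s_{n+1}-s_n)$ and $s_n+\bar c_n=1-\bar c_n$. Also $\bar A_n(1)<0$, and
$$\gamma_m-\bar A_n(1-\bar c_m)=\tfrac12(\bar c_m-\bar c_n)^2\ge\tfrac1{32}\bar c_{\min\{m,n\}}^{\,2}\qquad(m\neq n). \tag{2.12}$$

We shall have $x_n=s_ne_n$, where
$$(e_{3i+1},e_{3i+2},e_{3i+3})=(p,v_{k_i},z_{k_i}),\qquad i\ge0.$$
The $k_i$ are chosen successively. Fix $i$, let $n\in I=\{3i+1,3i+2,3i+3\}$, and consider the limit $k=k_i\to\infty$.

For $c>0$ put $u(c)=J^{-1}(s_nJe_n+cJe_{n+1})$. For each of the three indices, (2.11) applies with $A,B>0$, $A+B\to s_n+c$ and $A/B=O(\varepsilon_k^{-1/2})$. Hence, locally uniformly in $c>0$, the four numbers
$$\|u(c)\|,\quad j(u(c)),\quad\langle u(c),Jv_k\rangle,\quad\langle u(c),Jz_k\rangle$$
tend to $s_n+c$. It follows that
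$$\phi(x_{n+1},u(c))-\phi(x_{n+1},x_n)=\|u(c)\|^2-s_n^2-2cs_{n+1}\to c(c-\bar c_n).$$
For large $k$ the left side has a zero $c_n\in(0,1)$ with $c_n\to\bar c_n$. Put $u_n=u(c_n)$. Then $u_n\rightharpoonup(1-\bar c_n)p$ by Lemma 1.5(a), and
$$H_n=\{z:\langle z,Je_{n+1}\rangle\ge s_{n+1}\}=W_{n+1},\qquad x_{n+1}=\Pi_{H_n}0. \tag{2.13}$$

Put $A_n(z)=\gamma_n-c_n\langle z-u_n,Je_{n+1}\rangle$. For fixed $z$ we have $A_n(z)\to\bar A_n(j(z))$, uniformly on the segment $[0,p]$. For $m\in I$ we have $A_n(u_m)\to\bar A_n(1-\bar c_m)$. By (2.12), a large $k_i$ therefore achieves the following for all $n\in I$.

(i) $A_n(p)<0$, and $A_n(u_m)<\gamma_m$ for $m\in I\setminus\{n\}$.

(ii) $A_n((1-\bar c_m)p)<\gamma_m$ and $\bar A_m(j(u_n))<\gamma_n$ for all $m>3i+3$.

(iii) $A_m(u_n)<\gamma_n$ and $A_n(u_m)<\gamma_m$ for $m\le3i$.

(iv) $x_{n+2}\in H_n$ and $s_{n+2}\langle p,Je_{n+1}\rangle>s_{n+1}$, except that for $n=3i+3$ the first condition is secured at the next stage.

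Property (iii) follows from (ii) at the earlier stages and the weak limits above. Property (iv) follows because $\langle z_k,Jv_k\rangle$, $\langle p,Jv_k\rangle$, $\langle p,Jz_k\rangle$ and $j(v_k)$ all tend to $1$.

Lemma 1.6(a), with $\bar z=p$, now supplies minimization data with $u_n=S_1x_n$. By (2.13) and (iv), $\{x_n\}$ is the orbit of (H). It does not converge strongly, because $s_n\to1$ and $\inf_k\|z_k-p\|>0$.

Suppose finally that $z_k\rightharpoonup p$. By (iv), $s_mp$ is interior to $H_n$ whenever $m\ge n+2$. As $v_k$ and $z_k$ both tend weakly to $p$, we may also require $x_{3i+2},x_{3i+3}\in H_n$ for all $n\le3i$. Then $x_m\in H_n$ for all $m>n$. By (2.13), $\{x_n\}$ is the orbit of $(\mathrm S_0)$ as well. □

Combining these four theorems, we obtain the announced characterizations.

**Corollary 2.5.** *For a smooth, strictly convex and reflexive space $E$, the following are equivalent.*

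(a) *$E$ is locally uniformly convex.*

(b) *The conclusion of Theorem QCK holds in $E$ for all data, mappings, weights and starting points allowed there.*

(c) *$(\mathrm S_0)$ converges strongly to a solution for all admissible data and all $x_0\in E$.*

(d) *The method* (H) *with $x_0=0$ converges strongly to a solution for all admissible data.*

*In* (c) *and* (d) *it is enough to consider minimization data.*

**Proof.** Theorems 2.1 and 2.2 show that (a) implies (b) and (d). Taking $T_i=I$ shows that (b) implies (c). By Theorems 2.3 and 2.4, (c) implies that $E$ is WLUR and has the Kadec–Klee property, which is (a). By Theorem 2.4, (d) implies (a). □

**Corollary 2.6.** *Let $E$ be smooth, strictly convex and reflexive.*

(a) *$(\mathrm S_0)$ converges weakly to a solution for all admissible data and all $x_0$ if and only if $E$ is WLUR.*

(b) *With $x_0=0$, it converges weakly to a solution for all admissible data. It does so strongly for all such data if and only if $E$ has the Kadec–Klee property.*

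**Proof.** Apply Theorems 2.1(b), 2.3 and 2.4. □

**Remark 2.7.** (a) Every reflexive space has an equivalent smooth LUR norm [6,21]. For such a norm, Theorem 2.2 finds the minimum-norm solution with two half-spaces per step. Moving the origin to a given point gives the solution nearest to that point.

(b) In Theorem QCK, "uniformly smooth" cannot be replaced by "smooth". To see this, we use Šmulian's theorem [6]: a reflexive space whose dual norm is Fréchet differentiable is strictly convex and has the Kadec–Klee property.

Let the unit ball of $E^*=\mathbb R\times\ell_2$ be $\{\Phi\le1\}$, where
$$\Phi(t,\eta)=t^2+\sum_{k\ge1}2^{-k}\eta_k^2+\sum_{k\ge1}\eta_k^{2k}+(\|\eta\|_2^2-1)_+^2.$$
This function is even, coercive and strictly convex. It is $C^1$, since near any point all but finitely many $|\eta_k|$ are at most $\frac12$. Hence $E$ is smooth and strictly convex and has the Kadec–Klee property.

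The vectors $p=(1,0)$ and $v_k=(0,e_k)$, where $\{e_k\}$ is the usual basis, have norm at most one. For $0<\theta<1$ we have $\Phi(\theta,\theta e_k)\to\theta^2$, so $\|p+v_k\|\to2$. But $v_k\rightharpoonup0$. Thus $E$ is not WLUR, and Theorem 2.3 applies. For earlier examples separating such convexity properties, see [17].

Finally, we show that the additional hypothesis in Theorem 2.2 cannot be omitted. The sphere of the space below contains a long, almost flat strip. Along this strip, (H) behaves like a relaxed proximal point method, which need not converge strongly.

**Theorem 2.8.** *There is a uniformly smooth and strictly convex space $E$ with the Kadec–Klee property, isomorphic to a Hilbert space, for which the following holds. For $C=E$, some $x_0\in E$ and some minimization data, no weak cluster point of the sequence $\{x_n\}$ generated by* (H) *belongs to $EP(f)$.*

**Proof.** Take the sequences of Lemma 1.7, renumbered so that their index starts at $8$. Thus $t_8=0$ and $y_8=\frac{65}8e$ for a unit vector $e$.

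*Step 1: the space.* Let $1\ge\kappa_8\ge\kappa_9\ge\cdots$ be small positive numbers, to be specified. Let $K$ be multiplication on $L^2(0,\infty)$ by the function equal to $\kappa_n$ on $[t_n,t_{n+1})$. For $\xi=(t,\eta)\in\mathbb R\times L^2(0,\infty)$ put
$$|\xi|=(t^2+\|\eta\|^2)^{1/2},\qquad\nu(\xi)=(t^2+\|K\eta\|^2)^{1/2},\qquad\|\xi\|_*=|\xi|+\nu(\xi).$$
Let $E$ be $\mathbb R\times L^2(0,\infty)$ with the norm whose dual is $\|\cdot\|_*$.

The dual norm is uniformly convex. Indeed, if $\|\xi_n\|_*=\|\xi_n'\|_*=1$ and $\|\xi_n+\xi_n'\|_*\to2$, then $|\xi_n|+|\xi_n'|-|\xi_n+\xi_n'|\to0$. So $\xi_n/|\xi_n|-\xi_n'/|\xi_n'|\to0$, and normalization gives $\xi_n-\xi_n'\to0$. Since $K$ is injective, the dual norm is also Fréchet differentiable away from $0$. Hence $E$ has the required properties.

Differentiation gives
$$J^{-1}\xi=\|\xi\|_*\Big(\frac t{|\xi|}+\frac t{\nu(\xi)},\ \frac\eta{|\xi|}+\frac{K^2\eta}{\nu(\xi)}\Big).$$
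In particular $J^{-1}(t,0)=(4t,0)$. If $\eta$ is supported in $[t_n,\infty)$, then $\|K\eta\|\le\kappa_n\|\eta\|$ and $\|K^2\eta\|\le\kappa_n\|K\eta\|$. If also $\frac18\le\|\eta\|\le9$ and $|t|\le1$, we obtain
$$\|\xi\|_*=\|\eta\|+O(|t|+\kappa_n),\qquad J^{-1}\xi=\Big(\frac{t\|\eta\|}{\nu(\xi)},\ \eta\Big)+O(|t|+\kappa_n). \tag{2.14}$$
All implied constants in this proof are absolute.

*Step 2: model data for $G$.* Define points $\bar u_n$, functionals $\bar g_n$ and values $\gamma_n$ as follows.

| Index | $\bar u_n$ | $\bar g_n$ | $\gamma_n$ |
|---|---|---|---|
| $1\le n\le6$ | $0$ | $(2^{7-n},0)$ | $7/5$ |
| $n=7$ | $(-\frac14,\frac14e)$ | $(1,-\frac14e)$ | $1$ |
| $n\ge8$ | $(-\Vert b_n\Vert,b_n)$ | $(0,-2\Delta_n)$ | as in Lemma 1.7 |

Put $\bar A_n(z)=\gamma_n+\langle z-\bar u_n,\bar g_n\rangle$. Since $7\le\|b_n\|\le9$ and $\|\Delta_n\|\le10^{-2}$, we have:

- $\bar A_n(\bar u_7)\le\frac9{10}<\gamma_7$ and $\bar A_7(\bar u_n)=\frac{21}{16}<\gamma_n$, for $n\le6$;
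- $\bar A_n(\bar u_m)<-1$ and $\bar A_m(\bar u_n)\le\frac7{10}$, for $n\le7<m$;
- $\gamma_m-\bar A_n(\bar u_m)=Q(m,n)$, for $m,n\ge8$;
- $\bar A_n(\bar z)<0$ for all $n$, where $\bar z=(-8,0)$.

Thus $\bar A_n(\bar u_m)\le\gamma_m$ always holds. Unless $m=n$ or $m,n\le6$, it holds with a positive margin depending only on $\min\{m,n\}$.

All the data are bounded. Hence there are decreasing tolerances $\varepsilon_n>0$, independent of $K$, with the following property. Lemma 1.6(a) applies whenever the pair $(u_n,Jx_n-Ju_n)$ equals $(\bar u_n,\bar g_n)$ for $n\le6$ and is within $\varepsilon_n$ of it for $n\ge7$.

*Step 3: the points $x_n$.* Write $\xi_n=Jx_n$. Put $\xi_n=(2^{7-n},0)$ for $1\le n\le7$, and $x_0=x_1$. Thus $Jx_0=(64,0)$ and $x_7=(4,0)$.

For $n\ge8$ we take $x_n$ on the continuous curve
$$X_n(\theta)=J^{-1}(\theta\|Ky_n\|,y_n)=\Big(\frac{\theta\|y_n\|}{\sqrt{1+\theta^2}},\ y_n\Big)+O(\kappa_n),\qquad0\le\theta\le2.$$
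Its first coordinate runs from $0$ to a value greater than $7$. Denote the first coordinate of $x_n$ by $s_n$.

Choose $x_8$ with $s_8=4$, so that $w_7(x_8)=0$. Suppose that $s_n\in[3,5]$. For a point $x$ of $X_{n+1}$ with first coordinate $s$,
$$\tfrac12w_n(x)=64(s-s_n)-\langle\Delta_n,y_n\rangle+O(\kappa_n).$$
This changes sign along the curve, so we can choose $x_{n+1}$ with $w_n(x_{n+1})=0$. By Lemma 1.7(a),
$$\sum_n|\langle\Delta_n,y_n\rangle|=\tfrac12\Big((65/8)^2-64+\sum_n\|\Delta_n\|^2\Big)<2.$$
If $\sum\kappa_n$ is small, the induction therefore keeps $s_n\in[3,5]$ for all $n\ge8$.

*Step 4: the points $u_n$.* For $n\le6$ take $u_n=0$. Then $x_{n+1}=x_n/2$ lies in $W_n$ and satisfies $h_n(x_{n+1})=0$. Lemma 1.6(b) applies with $a=0$.

For $n=7$ take $Ju_7=(-\sqrt{\kappa_8},\beta e)$ with $\beta\in[\frac18,\frac12]$. By (2.14) and (1.3),
$$u_7=(-\beta,\beta e)+O(\sqrt{\kappa_8}),\qquad h_7(x_8)=(\beta-\tfrac14)(\beta-16)+O(\sqrt{\kappa_8}).$$
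Choose $\beta=\frac14+O(\sqrt{\kappa_8})$ with $h_7(x_8)=0$. The identity in Lemma 1.6(b) holds with $b=\frac{65}2+O(\sqrt{\kappa_8})$ and $a=\frac12+O(\sqrt{\kappa_8})$, both positive.

For $n\ge8$ take
$$Ju_n=\xi_n+\beta(\xi_{n+1}-\xi_n)+\sqrt{\kappa_n}\,(\xi_n-Jx_0),\qquad\beta\in[1,3].$$
Its first coordinate is $-64\sqrt{\kappa_n}+O(\kappa_n)$. Its second is $y_n+\beta\Delta_n+\sqrt{\kappa_n}\,y_n$, which is supported in $[t_n,\infty)$. Hence
$$u_n=(-\|y_n+\beta\Delta_n\|,\ y_n+\beta\Delta_n)+O(\sqrt{\kappa_n}),\qquad h_n(x_{n+1})=\beta(\beta-2)\|\Delta_n\|^2+O(\sqrt{\kappa_n}).$$
For small $\kappa_n$ we can choose $\beta=2+O(\sqrt{\kappa_n}/\|\Delta_n\|^2)$ with $h_n(x_{n+1})=0$. Lemma 1.6(b) applies with $b=1/\beta$ and $a=1-\sqrt{\kappa_n}/\beta$.

The smallness required of the $\kappa_n$, including that needed to meet the tolerances of Step 2, depends only on the fixed sequences $\{\varepsilon_n\}$ and $\{\Delta_n\}$. We may therefore choose all the $\kappa_n$ in advance.

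By Lemma 1.6, $\{x_n\}$ is the orbit of (H) for a Lipschitz convex function $G$ with minimum $0$. This function satisfies $G(s,y)\ge A_6(s,y)=\frac75+2s$. Every minimizer thus has a negative first coordinate, whereas $s_n\ge3$ for all $n\ge8$. □

**Remark 2.9.** For (H) with arbitrary starting points we have not obtained a characterization. Local uniform convexity is necessary by Theorem 2.4, and together with weak uniform convexity it is sufficient by Theorem 2.2. It is not sufficient alone, since the space of Theorem 2.8 is LUR by Theorem QCK and Corollary 2.5.
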